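\documentclass[letterpaper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{pb}{Problem (BHD)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\nr}[1]{\Vert #1\Vert}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Global stabilization of linear systems with bounded control derivatives: how many normalized linear terms are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study feedback laws that are sums of $N$ bounded terms $Kx/(1+\nr{Tx}^2)^\alpha$, $\alpha\ge 1/2$, for stabilizable linear systems with any number of inputs and no eigenvalue in the open right half-plane. The feedback must be globally stabilizing and must keep the control and its first $p\ge1$ time derivatives below prescribed values. Let $d$ be the size of the largest Jordan block on the imaginary axis. If convergence is required to survive integrable disturbances, the least possible $N$ is exactly $\lceil d/2\rceil$ for $3/4<\alpha\le1$, which includes the rational case $\alpha=1$, and exactly $d$ for $\alpha>1$. When $d\le2$, one term suffices for every $\alpha\in[1/2,1]$; this settles a question of Laporte, Chaillet and Chitour. For $\alpha=1/2$, robustness to small persistent disturbances is obtained with $d$ terms. For isotropic feedbacks on a chain of $d$ vector integrators, we prove that this last count is optimal, and that fewer than $d/2$ terms never give global asymptotic stability together with local exponential stability.

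\section{Introduction}
Actuators limit both the size of a control signal and the speed at which it can change. A linear time-invariant system
$$(S)\quad \dot x=Ax+Bu$$
can be globally stabilized by a bounded feedback exactly when $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part \cite{SSY}. We call such a pair \emph{admissible}. A recurring question is how simple the feedback can be. One saturated linear term handles the double integrator, also in the presence of neutrally stable modes \cite{TB}, but not a chain of three or more integrators \cite{Fuller,SY}. The general constructions of \cite{Teel,SSY} use one saturation for each integrator and each oscillator. For integrator chains, nested designs with about half as many saturations are known \cite{ZD}. Chitour \cite{Chitour} proved that one saturation suffices for the complex double integrator, the four-dimensional system with a Jordan block of size two at $\pm i\omega$. We know of no earlier lower bound on the number of nonlinear terms that grows with the dimension.

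Bounded control rates were obtained by backstepping in \cite{FP}. Laporte, Chaillet and Chitour \cite{LCC1,LCC2} asked for prescribed bounds on the control and on its first $p$ derivatives. Saturated linear feedback then fails even for the harmonic oscillator. They replaced it with the normalized law $k^Tx/(1+\nr x^2)^\alpha$, which works for skew-symmetric $A$ and every $\alpha\ge1/2$ \cite{LCC1}. In \cite{LCC2} they treated all admissible single-input systems with a sum of $\mu(A)$ normalized terms of exponent $1/2$, where $\mu(A)$ is the total number of integrators and oscillators. Their multi-input law carries additional nonlinear weights. They left open whether a single normalized term can stabilize the complex double integrator.

We show that the number of terms is governed by the size $d(A)$ of the largest Jordan block on the imaginary axis. For $\alpha>3/4$ we determine the minimal number exactly, among feedbacks that tolerate integrable disturbances. It depends neither on the number of Jordan blocks, nor on their frequencies, nor on the number of inputs. For instance, $s$ complex double integrators with distinct frequencies and a common input need one term, whereas $\mu(A)=2s$. The exponent $\alpha=1/2$ needs a different obstruction, since the terms no longer decay at infinity. We give a topological one for isotropic feedbacks on vector integrator chains.

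Two cases remain open. For $1/2<\alpha\le3/4$ our upper and lower bounds are both linear in $d(A)$ but do not match in general. For $\alpha=1/2$ we prove no lower bound without isotropy.

Several ingredients are classical. The triangular coordinates and the level-by-level argument come from \cite{Teel,SSY}, and the nested normalizers from \cite{LCC2}. The one-term design uses averaging \cite{Khalil}, as does \cite{Chitour}, and the topological bound starts from harmonic balance \cite{Khalil}. The main difficulty is that a level containing Jordan blocks of size two is very weakly damped. The terms above it are not pointwise dominated by that damping. We show that they are dominated in the mean, on time windows adapted to the trajectory, by a sublevel set estimate of van der Corput type.

Section \ref{sec:main} states the problem and the results. Section \ref{sec:proofs} proves them; the construction is reduced there to one proposition on stability and one on the derivatives of the control. Three technical lemmas are proved in the Appendix.

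\paragraph{Notations:} $\nr\cdot$ is the Euclidean norm and $\jp x:=(1+\nr x^2)^{1/2}$. An eigenvalue is \emph{critical} if its real part is zero, and $d(A)$ is the largest size of a complex Jordan block of $A$ with critical eigenvalue. A property holds \emph{eventually} if it holds for all large $t$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $\alpha\ge1/2$ and
$$\beta:=2\alpha-1.$$

\section{Problem statement and main results}\label{sec:main}
Consider an admissible system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $d(A)\ge1$; otherwise $A$ is Hurwitz and no feedback is needed. The next definition and problem are those of \cite{LCC2}.

\begin{defi}
Let $R_0,\dots,R_p>0$. A feedback $\nu\in C^p(\R^n,\R^m)$ is \emph{$p$-bounded by $(R_j)_{0\le j\le p}$} if, along every solution of $\dot x=Ax+B\nu(x)$, the signal $U(t):=\nu(x(t))$ satisfies $\nr{U^{(j)}(t)}\le R_j$ for all $t\ge0$ and $0\le j\le p$. It is \emph{$p$-bounded} if this holds for some $R_0,\dots,R_p$.
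\end{defi}

\begin{pb}
Given $p$ and $(R_j)_{0\le j\le p}$, find a feedback that is $p$-bounded by $(R_j)_{0\le j\le p}$ and makes the origin globally asymptotically stable (GAS).
\end{pb}

\begin{defi}
An \emph{$\alpha$-normalized feedback with $N$ terms} is a map
\begin{equation}\label{form}
\nu(x)=-\sum_{j=1}^N\frac{K_jx}{(1+\nr{T_jx}^2)^\alpha},\qquad K_j\in\R^{m,n},\quad T_j\in\R^{n,n},\quad \ker T_j\subset\ker K_j .
\end{equation}
\end{defi}

The condition on the kernels says that each term is bounded. The norm of the $j$-th term is then at most $C\jp{T_jx}^{-\beta}$. Robustness refers to the perturbed closed loop
\begin{equation}\label{pert}
\dot x=Ax+B\nu(x)+e(t).
\end{equation}

\begin{defi}
Let $\nu$ make the origin GAS. It is \emph{$L^1$-stabilizing} if, for every $e\in L^1(\R_{\ge0},\R^n)$, all solutions of \eqref{pert} tend to zero. It is \emph{$SISS_L$-stabilizing} if there are $\Delta,\Lambda>0$ such that, whenever $0<\eps\le\Delta$ and $e$ is bounded and measurable with $\nr{e(t)}\le\eps$ eventually, every solution of \eqref{pert} satisfies $\nr{x(t)}\le\Lambda\eps$ eventually.
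\end{defi}

The second notion is the one used in \cite{SSY,LCC2}. The first is a weak form of integral input-to-state stability \cite{Sontag}, suited to terms that vanish at infinity.

\subsection{Feedbacks with few terms}

\begin{theo}[Construction]\label{th:upper}
Let $(A,B)$ be admissible and $d:=d(A)\ge1$. Assume one of the following:
\begin{itemize}
\item[(a)] $3/4<\alpha\le1$ and $N=\lceil d/2\rceil$;
\item[(b)] $1/2\le\alpha\le1$, $d\le2$ and $N=1$;
\item[(c)] $\alpha\ge1/2$ and $N=d$.
\end{itemize}
Then, for every $p$ and all $R_0,\dots,R_p>0$, there is an $\alpha$-normalized feedback with $N$ terms that is $p$-bounded by $(R_j)_{0\le j\le p}$ and $L^1$-stabilizing, and for which the linearized closed loop at the origin is Hurwitz. In case (c) with $\alpha=1/2$, this feedback is also $SISS_L$-stabilizing.
\end{theo}

The last assertion gives the conclusion of \cite[Theorem 1]{LCC2} with $d(A)$ terms in place of $\mu(A)$, and with the same formula for any number of inputs. The question left open in \cite{LCC2} has the following answer.

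\begin{cor}\label{cor:4D}
Let $A=\left(\begin{smallmatrix}A_0&I_2\\0&A_0\end{smallmatrix}\right)$ with $A_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, let $(A,b)$ be controllable, and let $\alpha\ge1/2$. Some feedback $u=-k^Tx/(1+\nr x^2)^\alpha$ makes the origin GAS if and only if $\alpha\le1$. In that case, for any prescribed bounds, $k$ can be chosen so as to solve Problem (BHD).
\end{cor}

\subsection{Lower bounds}
The first bound allows arbitrary matrices $K_j$ and $T_j$ in \eqref{form}.

\begin{theo}[Decaying terms]\label{th:lower}
Let $\alpha>1/2$, and let $\nu$ be an $L^1$-stabilizing $\alpha$-normalized feedback with $N$ terms for \eqref{sys}. If $\alpha>1$, assume also that $\nu$ is $1$-bounded. Then
$$N\,\Big\lfloor\frac{2\alpha}{2\alpha-1}\Big\rfloor\ \ge\ d(A).$$
\end{theo}

The integer part equals $2$ for $3/4<\alpha\le1$ and $1$ for $\alpha>1$. Theorems \ref{th:upper} and \ref{th:lower} therefore give the exact count.

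\begin{cor}[Minimal number of terms]
Let $(A,B)$ be admissible, $p\ge1$ and $R_0,\dots,R_p>0$. The least number of terms of an $L^1$-stabilizing $\alpha$-normalized solution of Problem (BHD) is
$$\lceil d(A)/2\rceil\quad\text{if }\ 3/4<\alpha\le1,\qquad\qquad d(A)\quad\text{if }\ \alpha>1.$$
\end{cor}

The second bound includes $\alpha=1/2$. Consider the chain of vector integrators
\begin{equation}\label{chain}
\dot x_1=x_2,\quad\dots,\quad\dot x_{d-1}=x_d,\quad\dot x_d=u,\qquad x_l,u\in\R^m,\quad m\ge2,
\end{equation}
for which $d(A)=d$. Call the feedback \eqref{form} \emph{isotropic} if it uses the same weights in all directions of $\R^m$, that is, $K_j=k_j^T\otimes I_m$ and $T_j=\hat T_j\otimes I_m$ with $k_j\in\R^d$ and $\hat T_j\in\R^{d,d}$.

\begin{theo}[Isotropic feedbacks]\label{th:iso}
Let $\nu$ be an isotropic $\alpha$-normalized feedback with $N$ terms for \eqref{chain}.
\begin{itemize}
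\item[i)] If $N<d/2$ and the linearized closed loop at the origin is Hurwitz, then the closed loop has a nonzero equilibrium or a periodic orbit. In particular the origin is not GAS.
\item[ii)] If $\alpha=1/2$ and $\nu$ is $SISS_L$-stabilizing, then $N\ge d$.
\end{itemize}
For \eqref{chain}, the feedbacks of Theorem \ref{th:upper} can be chosen isotropic. Hence ii) is sharp, and i) is sharp for $3/4<\alpha\le1$.
\end{theo}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:upper}}

\subsubsection{Reduction to Propositions \ref{prop:stab} and \ref{prop:der}}
Split $A$ into a Hurwitz block and a block with critical eigenvalues, and let the feedback depend on the critical component only. The other component is then a stable linear system driven by $e$ and by $\nu$, where $\nr{\nu}$ is at most a constant times the norm of the critical component. All the required properties thus pass from the critical subsystem to \eqref{sys}. We may therefore assume that all eigenvalues of $A$ are critical and that $(A,B)$ is controllable.

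We begin with the building block. If $d(A)\le2$ and $A$ is in real Jordan form, a permutation of the coordinates gives $x=(y,z)$ with
\begin{equation}\label{block}
\dot y=S_1y+Jz+B_yu,\qquad \dot z=S_2z+B_zu,
\end{equation}
where $S_1,S_2$ are skew-symmetric, $JJ^T=I$ and $S_1J=JS_2$. The variable $y$ is absent if $d(A)=1$. Set
\begin{equation}\label{weights}
\rho:=\jp x,\quad g:=\rho^{-2\alpha},\quad \tau:=\nr z+\rho^{-\alpha}\nr y,\quad\sigma:=\nr z+\rho^{1-\alpha},\quad \Gamma(r):=\int_0^r\frac{ds}{(1+s)^\alpha}.
\end{equation}

\begin{lem}\label{lem:one}
Let \eqref{block} be controllable, and assume $\alpha\le1$ if $y$ is present. There are a matrix $K$ of arbitrarily small norm and a smooth function $V$ such that $A-BK$ is Hurwitz and, with $F(x):=Ax-gBKx$,
\begin{equation}\label{lyap}
V\asymp\tau^2+\Gamma(\nr x^2),\qquad \nr{\nabla V}\le C\tau,\qquad \nabla V\cdot F\le-c\,g\tau^2 .
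\end{equation}
In particular $V$ is positive definite and proper.
\end{lem}

The proof is in the Appendix. Under the assumptions of the lemma one has
\begin{equation}\label{sigma}
c\le\sigma\le2\rho,\qquad \tau\asymp\sigma\ \text{ on }\{\nr x\ge1\},\qquad \sigma\asymp\rho\ \text{ if $y$ is absent}.
\end{equation}

Return to a general $A$ and write $A=S+L$, with $S$ semisimple, $L$ nilpotent and $SL=LS$. The group $e^{tS}$ is bounded, and $L^d=0\ne L^{d-1}$. Put $h=2$ in cases (a) and (b), and $h=1$ in case (c). The subspaces
$$E_j:=\ker L^{h(N-j)},\qquad 0\le j\le N,$$
are $A$-invariant and decrease from $E_0=\R^n$ to $E_N=\{0\}$. The map induced by $A$ on $E_{j-1}/E_j$ has Jordan blocks of size at most $h$. Let $A_j$ be its real Jordan form, ordered as in \eqref{block}. The following coordinates are a block version of those in \cite{Teel,SSY}.

\begin{lem}\label{lem:coord}
There are linear coordinates $(\xi_1,\dots,\xi_N)$ on $\R^n$ such that $\xi_{\le j}:=(\xi_1,\dots,\xi_j)$ has kernel $E_j$ and \eqref{sys} reads
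\begin{equation}\label{tri}
\dot\xi_j=A_j\xi_j+B_j\Big(u+\sum_{l<j}\bar K_l\xi_l\Big),\qquad 1\le j\le N .
\end{equation}
Here $(A_j,B_j)$ is controllable and $\bar K_j$ is a gain given by Lemma \ref{lem:one} for this pair.
\end{lem}

\begin{proof}
Suppose that $\xi_{<j}$ has been constructed, and put $w:=u+\sum_{l<j}\bar K_l\xi_l$. Then $\dot\xi_{<j}=H\xi_{<j}+B'w$, where $H$ is block triangular with diagonal blocks $A_l-B_l\bar K_l$, hence Hurwitz. Complete $\xi_{<j}$ to coordinates $(\xi_{<j},\xi)$ on $\R^n/E_j$ with $\dot\xi=A_j\xi+D\xi_{<j}+B''w$. The spectra of $A_j$ and $H$ are disjoint, so $A_j\Pi-\Pi H=D$ has a solution. Then $\xi_j:=\xi+\Pi\xi_{<j}$ satisfies \eqref{tri}. The pair $(A_j,B_j)$ is controllable because it is a quotient of a feedback transform of $(A,B)$.
\end{proof}

These linear data are now fixed. For $\delta\in(0,1]$ define
\begin{equation}\label{feed}
\nu(x):=-\sum_{j=1}^NG_j\bar K_j\xi_j,\qquad G_j:=\big(1+\nr{X_1}^2+\dots+\nr{X_j}^2\big)^{-\alpha},\qquad X_l:=\delta^{-l}\xi_l .
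\end{equation}
This feedback has the form \eqref{form}, with $\ker T_j=E_j$. Its linearized closed loop is block triangular with diagonal blocks $A_j-B_j\bar K_j$, so it is Hurwitz.

\begin{propo}\label{prop:stab}
For $\delta$ small enough, \eqref{feed} is $L^1$-stabilizing. In case (c) with $\alpha=1/2$, it is also $SISS_L$-stabilizing.
\end{propo}

\begin{propo}\label{prop:der}
For every $\delta\in(0,1]$ and every $p$, \eqref{feed} is $p$-bounded.
\end{propo}

Theorem \ref{th:upper} follows. Indeed, replacing $\nu(x)$ with $r\nu(x/r)$, $r>0$, preserves the form \eqref{form} and the stability properties. It multiplies trajectories and control signals by $r$. For small $r$ the prescribed bounds are met.

\subsubsection{Proof of Proposition \ref{prop:stab}}
We first describe the perturbations that one level tolerates. Given a curve $x(t)$ and $\kappa\in(0,1]$, call a compact time interval $I$ a \emph{$\kappa$-window} if $\int_I(\sigma/\rho)\,dt=\kappa$, and put $\rho_I:=\max_I\rho$. The next lemma is proved in the Appendix.

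\begin{lem}\label{lem:rob}
Let $F$ be as in Lemma \ref{lem:one}. Consider a solution on $[t_0,\infty)$ of
\begin{equation}\label{hyp1}
\dot x=F(x)+e_0+e_1,\qquad \nr{e_0}\le\theta\rho^{-\beta},\qquad \int_{t_0}^\infty\nr{e_1}\,dt\le1,
\end{equation}
where $\theta\le1$.
\begin{itemize}
\item[i)] On any $\kappa$-window, $\rho$ and $\sigma$ vary by at most a factor $C_0$, which depends only on $F$.
\item[ii)] For all $\kappa,\eta\in(0,1]$ there is $\theta>0$, depending only on $F,\kappa,\eta$, with the following property. If \eqref{hyp1} holds and
\begin{equation}\label{hyp2}
\int_I\nr{e_0}\,dt\le\theta\rho_I^{-\beta}\quad\text{on every $\kappa$-window }I,
\end{equation}
then $\nr{x(t)}\le\eta$ eventually.
\end{itemize}
\end{lem}

Let $e\in L^1$ and let $x(t)$ solve \eqref{pert} with the feedback \eqref{feed}. The solution is defined for all $t\geq0$, since $\nu$ is bounded. The constants below do not depend on $\delta$, on $e$ or on the solution; only the times after which the estimates hold do. Write $u_{>j}:=-\sum_{l>j}G_l\bar K_l\xi_l$, and note that
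\begin{equation}\label{term}
\nr{G_l\bar K_l\xi_l}\le C\delta^l\jp{(X_1,\dots,X_l)}^{-\beta}.
\end{equation}

\paragraph{Step 1: the linear regime.}
Suppose that $\nr{X_l}\le\eta$ for all $l\le j$ and $t\ge t_0$. Then $0\le1-G_l\le\alpha N\eta^2$ for $l\le j$. By \eqref{tri}, $\xi_{\le j}$ solves a linear system with inputs $u_{>j}$ and $e$, whose matrix is within $C\eta^2$ of a fixed Hurwitz matrix. Using a quadratic Lyapunov function, we fix $\eta\in(0,1]$ and $\lambda>0$ such that in this situation, for every $j$,
\begin{equation}\label{lin}
\nr{\xi_{\le j}(t)}\le Ce^{-\lambda(t-t_0)}\nr{\xi_{\le j}(t_0)}+C\int_{t_0}^te^{-\lambda(t-s)}\big(\nr{u_{>j}(s)}+\nr{e(s)}\big)\,ds .
\end{equation}
We prove by induction on $j$ that, for $\delta$ small,
$$(P_j):\qquad \nr{X_j(t)}\le\eta\ \text{ eventually}.$$
Once all $(P_j)$ hold, \eqref{lin} with $j=N$ gives $x(t)\to0$. With the Hurwitz linearization, this proves that $\nu$ is $L^1$-stabilizing.

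\paragraph{Step 2: the equation of level $j$.}
Assume $(P_l)$ for all $l<j$. Put $X:=X_j=(y,z)$ and $\zeta:=\delta^{-j}\xi_{<j}$, with $\zeta=0$ if $j=1$. From now on $\rho,g,\sigma$ are evaluated at $X$, and $F_j(X):=A_jX-gB_j\bar K_jX$. By \eqref{tri},
\begin{equation}\label{level}
\dot X=F_j(X)+e_-+e_++\delta^{-j}\xi_j(e),
\end{equation}
where $\xi_j(e)$ is the $j$-th block of coordinates of $e$ and
$$e_-:=\delta^{-j}B_j\sum_{l<j}(1-G_l)\bar K_l\xi_l+(g-G_j)B_j\bar K_jX,\qquad e_+:=\delta^{-j}B_ju_{>j}.$$
Since $\sum_{l<j}\nr{X_l}^2\le\delta^2\nr\zeta^2$, we have $1-G_l\le\alpha\delta^2\nr\zeta^2$ for $l<j$, and $0\le g-G_j\le\alpha\delta^2\nr\zeta^2g$. Together with \eqref{term}, this yields
\begin{equation}\label{epm}
\nr{e_-}\le C\delta^2\nr\zeta^2\big(\nr\zeta+\rho^{-\beta}\big),\qquad \nr{e_+}\le C\delta\jp{(X_j,X_{j+1})}^{-\beta}\le C\delta\rho^{-\beta},
\end{equation}
with $e_+=0$ if $j=N$.

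\paragraph{Step 3: the lower levels.}
By \eqref{term}, $\nr{u_{>j-1}}\le C\delta^j\rho^{-\beta}$. For any large $t_0$, \eqref{lin} thus gives
\begin{equation}\label{zeta}
\nr{\zeta(t)}\le\ell(t)+C\int_{t_0}^te^{-\lambda(t-s)}\rho(s)^{-\beta}\,ds,
\end{equation}
where $\ell$ is integrable and tends to zero. Hence, eventually,
\begin{equation}\label{crude}
\nr\zeta\le C,\qquad \nr{\nu(x)}\le C\delta^j .
\end{equation}
For large times, $\dot X-A_jX$ is therefore the sum of a function bounded by $C$ and a function of $L^1$ norm at most one. Since $\nr{e^{tA_j}}\le C(1+t)$, variation of constants gives $\rho(t)\le C(1+t-s)^2\rho(s)$ for $t\ge s$ and $s$ large. Inserting this in \eqref{zeta}, with a larger $t_0$, we get $\nr\zeta\le\ell+C\rho^{-\beta}$. By \eqref{epm}, $e_-$ is then eventually the sum of an integrable function and a function $e_-'$ with
\begin{equation}\label{cubic}
\nr{e_-'}\le C\delta^2\rho^{-3\beta}.
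\end{equation}
So, for $t_0$ large, \eqref{level} has the form \eqref{hyp1} with $e_0:=e_-'+e_+$ and $\nr{e_0}\le C\delta\rho^{-\beta}$. We take $\delta$ so small that Lemma \ref{lem:rob} i) applies. It remains to find $\kappa$, independent of $\delta$, such that
\begin{equation}\label{goal}
\int_I\nr{e_0}\,dt\le C\delta\rho_I^{-\beta}\quad\text{on every $\kappa$-window }I\subset[t_0,\infty).
\end{equation}
Lemma \ref{lem:rob} ii) will then give $(P_j)$ for $\delta$ small.

By the definition of a window and Lemma \ref{lem:rob} i), any function bounded by $C\delta\rho^{-\beta}\sigma/\rho$ satisfies the estimate \eqref{goal}. In case (c) this applies to $e_0$, because $\sigma\asymp\rho$. In case (b), $e_0=0$. In case (a) it applies to $e_-'$, because $\alpha\ge2/3$ gives
$$\rho^{-3\beta}\le\rho^{1-3\alpha}\le\rho^{-\beta}\sigma/\rho .$$
Only $e_+$ in case (a), with $j<N$, is left.

\paragraph{Step 4: the upper levels.}
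The idea is that a large $X_j$ is integrated twice by the next level. The normalizers of the upper terms are then much larger than $\rho$ during most of a window. Put $k:=2(N-j-1)$ and
$$q(t):=\delta^{-j}\Big(e^{-tS}L^kx(t)+\int_t^\infty e^{-sS}L^ke(s)\,ds\Big).$$
The integral tends to zero as $t\to\infty$. We have $\ker L^k=E_{j+1}$ and $\ker L^{k+2}=E_j$. Moreover $L^{k+3}x=0$ whenever $\xi_{<j}=0$ and $z=0$, because $L$ induces on $E_{j-1}/E_j$ the nilpotent part $(y,z)\mapsto(Jz,0)$ of $A_j$. These facts and \eqref{crude} show that, after increasing $t_0$,
\begin{equation}\label{q}
\nr{\dot q-Lq}\le C,\qquad \nr q\le C\jp{(X_j,X_{j+1})},\qquad \nr{L^2q}\ge c\rho-C,\qquad \nr{L^3q}\le C\sigma .
\end{equation}

Let $I$ be a $\kappa$-window, and let $\rho_*$ be a large constant. If $\rho_I\le\rho_*$, then $I$ has length at most $\rho_*$, since $\sigma\ge1$. The estimate \eqref{goal} for $e_+$ then follows from \eqref{epm}.

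Suppose that $\rho_I>\rho_*$. By \eqref{q} and Lemma \ref{lem:rob} i), for $\rho_*$ large we have $\nr{L^2q}\ge2c_1\rho_I$ on $I$, with $c_1>0$ independent of $\kappa$. The variation of $L^2q$ on $I$ is at most $C\int_I\sigma\,dt\le C\kappa\rho_I$. Fix $\kappa$ with $C\kappa\le c_1$. Then some unit vector $v$ satisfies $v^TL^2q\ge c_1\rho_I$ on all of $I$. Put $\phi:=v^Tq/\rho_I$ and $\psi:=v^TLq/\rho_I$. For $\rho_*$ large, \eqref{q} gives
$$\dot\psi\ge c_1/2,\qquad|\dot\phi-\psi|\le1\qquad\text{on }I .$$

Let $s\ge1$. The set $\{t\in I:|\psi|\le2\sqrt s\}$ is an interval of length at most $8\sqrt s/c_1$. Its complement in $I$ consists of at most two intervals. On each of them $\dot\phi$ has constant sign and $|\dot\phi|\ge\sqrt s$, so $|\phi|\le s$ during a time at most $2\sqrt s$. Thus $\{t\in I:|\phi|\le s\}$ has measure at most $C\sqrt s$. Since $\beta>1/2$, a dyadic decomposition gives
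$$\int_I(1+|\phi|)^{-\beta}dt\le C\sum_{l\ge0}2^{l/2}2^{-l\beta}\le C .$$
By \eqref{q}, $\jp{(X_j,X_{j+1})}\ge c(\rho+\nr q)\ge c\rho_I(1+|\phi|)$. Hence \eqref{epm} yields $\int_I\nr{e_+}\,dt\le C\delta\rho_I^{-\beta}$. This proves \eqref{goal} and completes the induction.

\paragraph{Step 5: the $SISS_L$ property.}
Consider case (c) with $\alpha=1/2$, so that $\beta=0$. Let $e$ be bounded, with $\nr e\le\eps\le\delta^{N+1}$ eventually. Assume $(P_l)$ for $l<j$. By \eqref{lin}, again $\nr\zeta\le C$ eventually. By \eqref{epm}, the whole perturbation in \eqref{level} is then eventually bounded by $C\delta$. Since $\sigma\asymp\rho$, Lemma \ref{lem:rob} with $e_1=0$ gives $(P_j)$ for $\delta$ small. Finally, \eqref{lin} with $j=N$ gives $\nr x\le C\eps$ eventually. \qed

\subsubsection{Proof of Proposition \ref{prop:der}}
Let $\mathcal S_j$ be the space of smooth functions $\psi$ of $\xi_{\le j}$ such that $\nr{D^l\psi}\le C_l\jp{\xi_{\le j}}^{-l}$ for all $l\ge0$. Since $\alpha\ge1/2$, it contains the components of the $j$-th term of \eqref{feed}. By \eqref{tri}, $\dot\xi_{\le j}$ is a linear function of $\xi_{\le j}$ and $u$. So, for $\psi\in\mathcal S_j$, along closed-loop solutions
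$$\frac{d\psi}{dt}=\psi_0+\sum_{i=1}^m\psi_iU_i ,$$
where $\psi_0,\dots,\psi_m\in\mathcal S_j$ depend linearly on $\psi$. By induction, $U^{(l)}$ is a polynomial in the components of $U,\dots,U^{(l-1)}$ whose coefficients are bounded functions of $x$. Since $U$ is bounded, each $U^{(l)}$ is bounded, uniformly over all solutions. \qed

\subsubsection{Proof of Corollary \ref{cor:4D}}
The matrix $A$ is already of the form \eqref{block}. If $\alpha\le1$, take $N=1$ and $\xi_1=x$. Rescaling \eqref{feed} with $r=1/\delta$ gives the stabilizing feedback $-Kx/\jp x^{2\alpha}$, with $K$ as in Lemma \ref{lem:one}. The coefficients in the proof of Proposition \ref{prop:der} are linear in $K$. Hence the prescribed bounds hold when $\nr K$ is small.

Let $\alpha>1$, so that $\beta>1$, and let $k$ be arbitrary. Put $\hat y:=e^{-tA_0}y$ and $\hat z:=e^{-tA_0}z$. Then $\dot{\hat y}-\hat z$ and $\dot{\hat z}$ have norm at most $C\jp x^{-\beta}$. Start from $\hat y=\hat z=av$, with $v$ a unit vector and $a$ large. As long as $v^T\hat z\ge a/2$, we have $v^T\hat y\ge a+t$. During that time $\hat z$ moves by at most $C\int_0^\infty(a+t)^{-\beta}dt<a/4$. Hence $v^T\hat z\ge a/2$ forever, and the solution is unbounded. \qed

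\subsection{Proof of Theorem \ref{th:lower}}
Put $d:=d(A)$ and $h:=\lfloor2\alpha/(2\alpha-1)\rfloor=1+\lfloor1/\beta\rfloor$, so that $h\beta>1$. Suppose that $Nh<d$. We exhibit a solution of $\dot x=Ax$ that does not tend to zero and along which $\nu$ is integrable. It solves \eqref{pert} with $e=-B\nu(x(\cdot))\in L^1$, which is a contradiction.

Let $v_1,\dots,v_d\in\C^n$ be a Jordan chain for a critical eigenvalue $i\omega$, so that $(A-i\omega)v_l=v_{l-1}$ with $v_0=0$. Take it real if $\omega=0$. Let $l_j$ be the least $l$ with $T_jv_l\ne0$, and $l_j=\infty$ if there is none. The $N$ sets $\{l_j,\dots,l_j+h-1\}$ cannot cover $\{1,\dots,d\}$. Choose an uncovered index $l$ and put
$$x(t):=\operatorname{Re}\big(e^{tA}v_l\big)=\operatorname{Re}\Big(e^{i\omega t}\sum_{r=0}^{l-1}\frac{t^r}{r!}v_{l-r}\Big).$$
This solution does not tend to zero.

If $l_j>l$, the $j$-th term of $\nu$ vanishes along $x(t)$. Otherwise $l-l_j\ge h$, and some component of $T_jx(t)$ equals $\operatorname{Re}(e^{i\omega t}P(t))$ for a polynomial $P$ of degree at least $h$. For large integers $k$ and all $s>0$, it follows that
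$$\operatorname{meas}\{t\in[k,k+1]:\nr{T_jx(t)}\le s\}\le Csk^{-h}.$$
For $\omega=0$ this is clear, since $P$ is real. For $\omega\ne0$, the component is $|P(t)|\cos(\omega t+\arg P(t))$, and the derivative of the phase tends to $\omega$. The $j$-th term has norm at most $C\jp{T_jx}^{-\beta}$. So the bounded function $f(t):=\nr{\nu(x(t))}$ satisfies, for all $\eps>0$,
\begin{equation}\label{distr}
\operatorname{meas}\{t\in[k,k+1]:f(t)>\eps\}\le\min\big(1,\,Ck^{-h}\eps^{-1/\beta}\big).
\end{equation}
If $\beta\le1$, integration in $\eps$ gives $\int_k^{k+1}f\le Ck^{-h\beta}\log k$, which is summable.

Let $\beta>1$, so that $h=1$. Since $\nu$ is $1$-bounded, $D\nu(x)(Ax+B\nu(x))$ is bounded on $\R^n$. The maps $\nu$ and $D\nu$ are bounded too. Hence $D\nu(x)Ax$ is bounded and $f$ is Lipschitz. Let $M_k:=\max_{[k,k+1]}f$, which we may assume positive. Then $f>M_k/2$ on a subset of $[k,k+1]$ of measure at least $cM_k$, and \eqref{distr} gives $M_k^{1+1/\beta}\le C/k$. Integrating \eqref{distr} over $0<\eps<M_k$, we obtain
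$$\int_k^{k+1}f\le Ck^{-1}M_k^{1-1/\beta}\le Ck^{-1-\frac{\beta-1}{\beta+1}},$$
which is again summable. \qed

\begin{remark}
The destabilizing disturbance enters through the input channel. By starting at a late time, its $L^1$ norm can be made arbitrarily small. For $0<\beta\le1$ the proof uses only the decay of the terms. It thus applies to every sum $\sum_j\varphi_j(T_jx)$ of continuous maps with $\varphi_j(0)=0$ and $\nr{\varphi_j(w)}\le C\jp w^{-\beta}$.
\end{remark}

\subsection{Proof of Theorem \ref{th:iso}}
For \eqref{chain}, all the matrices in Lemma \ref{lem:coord} and in the explicit gain \eqref{gain} below can be taken as Kronecker products with $I_m$. The feedback \eqref{feed} is then isotropic. It remains to prove i) and ii).

\subsubsection{Circular motions and a winding number}
Discard the terms with $\hat T_j=0$, which vanish. Identify a plane of $\R^m$ with $\C$. For $r>0$ and $\omega\ge0$, consider the curve $x_l(t)=(i\omega)^{l-1}re^{i\omega t}$, $1\le l\le d$. Put
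$$\pi_j(s):=k_j^T(1,s,\dots,s^{d-1})^T,\qquad t_j(\omega):=\nr{\hat T_j(1,i\omega,\dots,(i\omega)^{d-1})^T}^2 .$$
The kernel condition gives $|\pi_j(i\omega)|\le C\sqrt{t_j(\omega)}$. By isotropy the normalizers are constant along the curve, and
\begin{equation}\label{Phi}
\dot x_d-\nu(x)=\Phi(r,\omega)\,re^{i\omega t},\qquad \Phi(r,\omega):=(i\omega)^d+\sum_{j=1}^N\frac{\pi_j(i\omega)}{(1+r^2t_j(\omega))^\alpha}.
\end{equation}
A zero of $\Phi$ with $r>0$ is thus a periodic orbit or a nonzero equilibrium. Also $\Phi(0,\omega)=\chi(i\omega)$, where the roots of $\chi(s):=s^d+\sum_j\pi_j(s)$ are the eigenvalues of the linearized closed loop.

Assume that $\chi$ is Hurwitz and that $\Phi$ has no zero on $[0,\infty)^2$. Let $\vartheta$ be the continuous argument of $\Phi$ with $\vartheta(0,0)=0$; this is possible since $\chi(0)>0$. We claim that
\begin{equation}\label{wind}
\vartheta(r,0)=0\quad\text{for all }r\ge0,\qquad\qquad \lim_{r\to\infty}\vartheta(r,\omega)=d\pi/2\quad\text{for all }\omega>0 .
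\end{equation}
The first identity holds because $\Phi(r,0)$ is real. For the second, note that $|\Phi-(i\omega)^d|\le C/r$. So the limit exists, is continuous in $\omega>0$, and lies in $d\pi/2+2\pi\mathbb Z$. It is therefore constant. As $\omega\to\infty$, $\Phi/(i\omega)^d\to1$ uniformly in $r$, while $\vartheta(0,\omega)\to d\pi/2$ because $\chi$ is Hurwitz. This proves \eqref{wind}.

\subsubsection{Proof of i)}
We use a classical Chebyshev property (cf.\ \cite{KS}), whose short proof is recalled in the Appendix.

\begin{lem}\label{lem:zeros}
Let $\gamma>0$, $a_j\in\R$ and $t_j\ge0$. If $\sum_{j=1}^Na_j(1+t_js)^{-\gamma}$ has $N$ distinct zeros in $[0,\infty)$, then it vanishes identically.
\end{lem}

Suppose that $d>2N$, that $\chi$ is Hurwitz, and that $\Phi$ has no zero. Fix $\omega>0$ so small that $\vartheta(0,\omega)<\pi/2$. By \eqref{wind}, the function $r\mapsto\vartheta(r,\omega)-d\pi/2$ starts below $-N\pi$ and tends to $0$. It takes each of the values $-N\pi,\dots,-\pi$, and also the value $-\pi/2$. Hence $\operatorname{Im}\big(\Phi(r,\omega)/(i\omega)^d\big)$ has at least $N$ zeros in $r$ and is not identically zero. By \eqref{Phi} it is a sum as in Lemma \ref{lem:zeros}, with $s=r^2$. This is a contradiction. \qed

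\subsubsection{Proof of ii)}
By \eqref{Phi}, the circular motion solves \eqref{pert} with a disturbance of constant norm $r|\Phi|$, and it satisfies $\nr x\ge r$. The $SISS_L$ property therefore gives
\begin{equation}\label{away}
r|\Phi(r,\omega)|\ge\min(\Delta,\,r/\Lambda).
\end{equation}
Letting $r\to0$ shows that $\chi$ has no imaginary root. Since the origin is stable, $\chi$ is Hurwitz. Thus \eqref{wind} holds.

Say that the $j$-th term has \emph{order} $l\in\{0,\dots,d-1\}$ if the first nonzero column of $\hat T_j$ is column $l+1$. Then, as $\omega\to0$,
$$t_j(\omega)=b_j\omega^{2l}(1+O(\omega)),\qquad\pi_j(i\omega)=(i\omega)^l(a_j+O(\omega)),$$
with $b_j>0$ and $a_j\in\R$. For $l<d$, let $f_l(s)$ be the sum of $a_js(1+b_js^2)^{-1/2}$ over the terms of order $l$. It is real, vanishes at $0$, and has a finite limit $f_l(\infty)$. Put $f_d(s):=s$. Since $\alpha=1/2$,
$$r\Phi(r,\omega)=\sum_{l=0}^di^lf_l(r\omega^l)+O(\omega),$$
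uniformly in $r$. Cut $[1,\infty)$ at the points $r=\omega^{-l-1/2}$, $0\le l<d$, and number the resulting intervals from $0$ to $d$. Uniformly on interval $l$, as $\omega\to0$,
$$r\Phi(r,\omega)=\sum_{l'<l}i^{l'}f_{l'}(\infty)+i^lf_l(r\omega^l)+o(1).$$

So, up to reparametrization, the curve $r\mapsto r\Phi(r,\omega)$, $r\ge1$, converges uniformly to a path made of $d+1$ pieces. Piece $l$ is traced by $s\mapsto\sum_{l'<l}i^{l'}f_{l'}(\infty)+i^lf_l(s)$, where $s$ runs from $0$ to $\infty$, or from $1$ to $\infty$ if $l=0$. Each piece lies on a horizontal or vertical line. For $l<d$, piece $l$ is a single point unless some term has order $l$. By \eqref{away}, the path stays at a positive distance from the origin. By \eqref{wind}, its continuous argument starts at $0$ and tends to $d\pi/2$.

Piece $0$ lies on the positive real axis, because $f_0(s)=s\Phi(s,0)$. In particular some term has order $0$. Hence at most $N$ nonconstant pieces follow piece $0$, the final ray included.

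Along a piece whose line passes through the origin, the argument is constant. Along any other piece, it stays in an open interval of length $\pi$ with endpoints in $\frac\pi2\mathbb Z$. The first nonconstant piece after piece $0$ starts at argument $0$, so along it the argument is less than $\pi/2$. If a piece starts at an argument less than $k\pi/2$, with $k$ an integer, then along it the argument is less than $(k+1)\pi/2$. By induction the argument is always less than $N\pi/2$. Since it tends to $d\pi/2$, we get $d\le N$. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:one}}
The pair $(S_2,B_z)$ is controllable. Let
$$Q:=\lim_{T\to\infty}\frac1T\int_0^Te^{tS_2}B_zB_z^Te^{-tS_2}\,dt .$$
Since $e^{tS_2}$ is orthogonal, the integrals over unit intervals have a common positive definite lower bound, so $Q>0$. The map $M\mapsto MS_2-S_2M$ is skew-symmetric for the trace inner product, and $Q$ is the orthogonal projection of $B_zB_z^T$ on its kernel. Hence $Q$ commutes with $S_2$, and $B_zB_z^T-Q$ is in the range of this map. It follows that
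\begin{equation}\label{homol}
B_zB_z^TQ^{-1}=I+MS_2-S_2M
\end{equation}
for some matrix $M$. Put $Y:=J^Ty$, with $Y=0$ if $y$ is absent, so that $\nr Y=\nr y$. For $\eps\in(0,1]$ define
\begin{equation}\label{gain}
Kx:=\eps B_z^T\big(z+\eps Q^{-1}Y\big),\qquad u:=-gKx,\qquad w:=z+\eps^2gMY,\qquad \tau_\eps:=\nr z+\eps\sqrt g\,\nr y .
\end{equation}
Dots denote derivatives along $F$. Until $\eps$ is fixed, the constants do not depend on it. We have
\begin{equation}\label{basic}
\nr u+\nr{w-z}\le C\eps\sqrt g\,\tau_\eps,\qquad \nr{\dot Y-S_2Y}\le C\tau_\eps,\qquad \frac{d}{dt}\nr x^2=2Y^Tz+2x^TBu .
\end{equation}
Consequently $|\dot g|\le Cg\tau_\eps/\rho\le\lambda g$, for a constant $\lambda$ independent of $\eps$. By \eqref{homol},
$$\dot w=S_2w-\eps gB_zB_z^Tz-\eps^2gY+\eps^2M\big(\dot gY+g(\dot Y-S_2Y)\big),$$
and therefore
\begin{equation}\label{wdot}
\dot w=S_2w-\eps gB_zB_z^Tw-\eps^2gY+O(\eps^2g\tau_\eps).
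\end{equation}

We combine three functions. First, \eqref{basic}, \eqref{wdot} and $\eps\sqrt g\,\nr x\le\tau_\eps$ give
\begin{equation}\label{V1}
\frac d{dt}\Big(\nr w^2+\eps^2\Gamma(\nr x^2)\Big)=-2\eps g\nr{B_z^Tw}^2+O(\eps^2g\tau_\eps^2).
\end{equation}
Second, the matrix $P:=\int_0^\infty e^{-(\lambda+1)t}e^{tS_2}B_zB_z^Te^{-tS_2}dt$ is positive definite and satisfies $PS_2-S_2P=B_zB_z^T-(\lambda+1)P$. Since $|\dot g|\le\lambda g$ and $\nr{\dot w-S_2w}\le C\eps\tau_\eps$,
\begin{equation}\label{V2}
\frac d{dt}\big(g\,w^TPw\big)\le g\nr{B_z^Tw}^2-g\,w^TPw+O(\eps g\tau_\eps^2).
\end{equation}
Third, \eqref{basic} and \eqref{wdot} give
$$\frac d{dt}(gY^Tw)=-\eps^2g^2\nr y^2+O(g\tau_\eps\nr w)+O(\eps g\tau_\eps^2).$$
For small $\eps$ we have $\tau_\eps\asymp\nr w+\eps\sqrt g\,\nr y$. So Young's inequality yields, for some constant $C_1>0$,
\begin{equation}\label{V3}
\frac d{dt}\big(gY^Tw\big)\le-\tfrac12\eps^2g^2\nr y^2+C_1g\nr w^2+O(\eps g\tau_\eps^2).
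\end{equation}

Fix $\gamma\in(0,1]$ with $2\gamma C_1I\le P$, and put
$$V:=\nr w^2+\eps^2\Gamma(\nr x^2)+\eps g\big(w^TPw+\gamma Y^Tw\big).$$
By \eqref{V1}--\eqref{V3}, $\dot V\le-(c\eps-C\eps^2)g\tau_\eps^2$. We now fix $\eps$, as small as desired, with $C\eps<c$. Then $\tau_\eps\asymp\tau$, and the last inequality of \eqref{lyap} holds.

Since $\Gamma(\nr x^2)\ge g\nr x^2$, we have $\eps g|Y^Tw|\le\frac12\big(\nr w^2+\eps^2\Gamma(\nr x^2)\big)$ and $\nr{w-z}^2+g\nr y^2\le C\,\Gamma(\nr x^2)$. This gives $V\asymp\tau^2+\Gamma(\nr x^2)$. The gradient bound follows from $\nr w+g\nr x\le C\tau\le C\rho$, from $\nr{\nabla g}\le Cg/\rho$, and from the boundedness of the differentials of $w$ and $gY$.

The function $V$ is proper because $\Gamma$ is unbounded when $\alpha\le1$, and $\tau=\nr x$ when $y$ is absent. Near the origin $V\asymp\nr x^2$ and $\dot V\le-c\nr x^2$. The origin is thus locally exponentially stable, and $A-BK$ is Hurwitz. \qed

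\subsection{Proof of Lemma \ref{lem:rob}}
i) Since $S_1,S_2$ are skew-symmetric and $\nr{gBKx}+\nr{e_0}\le C\rho^{-\beta}$, we have almost everywhere
$$|\dot\rho|\le\nr z+C\rho^{-\beta}+\nr{e_1},\qquad \Big|\frac d{dt}\nr z\Big|\le C\rho^{-\beta}+\nr{e_1}.$$
Also $\rho^{-\alpha}\le\sigma/\rho$ and $\rho^{-\beta}\le\sigma^2/\rho$. With \eqref{sigma}, this gives
\begin{equation}\label{logs}
\frac{|\dot\rho|}\rho+\frac{|\dot\sigma|}\sigma\le C\Big(\frac\sigma\rho+\nr{e_1}\Big).
\end{equation}
Integration over a window proves i).

ii) The integral $\int_{t_0}^\infty(\sigma/\rho)\,dt$ diverges; otherwise \eqref{logs} would bound $\sigma/\rho$ from below. Since $\sigma/\rho\le2$, the half-line $[t_0,\infty)$ is a union of consecutive $\kappa$-windows $I_k=[t_k,t_{k+1}]$, $k\ge0$. By \eqref{lyap}, $W:=\sqrt V$ is globally Lipschitz and, away from the origin,
\begin{equation}\label{Wdot}
\dot W\le\frac\tau W\big(-2c_2g\tau+C\nr{e_0}\big)+C\nr{e_1}
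\end{equation}
for some $c_2>0$. Choose $a>0$ such that $W\le2a$ implies $\nr x<\eta$, and put $\hat W:=\max(W,a)$. We claim that, for $\theta$ small and all $k$,
\begin{equation}\label{step}
\hat W(t_{k+1})-\hat W(t_k)\le-c_2\int_{I_k\cap\{W>a\}}\frac{g\tau^2}W\,dt+C\int_{I_k}\nr{e_1}\,dt .
\end{equation}

Suppose first that $\nr x<1$ somewhere on $I_k$. Then $\rho\le\sqrt2\,C_0$ on $I_k$. On the compact set $\{\rho\le\sqrt2\,C_0,\ W\ge a\}$, the function $g\tau$ has a positive lower bound. So for $\theta$ small, $C\nr{e_0}\le c_2g\tau$ whenever $W\ge a$, and \eqref{step} follows from \eqref{Wdot}.

Suppose next that $\nr x\ge1$ on all of $I_k$, so that $W>2a$ and $\tau\asymp\sigma$ there. By i), \eqref{lyap} and the concavity of $\Gamma$, the weight $\tau/W$ varies by a bounded factor on $I_k$. Moreover
$$\int_{I_k}g\tau\,dt\asymp\int_{I_k}\rho^{-\beta}\frac\sigma\rho\,dt\ge\kappa\rho_{I_k}^{-\beta}.$$
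If $\theta$ is small compared with $\kappa$, \eqref{hyp2} therefore gives $C\int_{I_k}(\tau/W)\nr{e_0}\,dt\le c_2\int_{I_k}(g\tau^2/W)\,dt$. Again \eqref{step} follows from \eqref{Wdot}.

Summing \eqref{step} shows that the sequence $W(t_k)$ is bounded. Hence $x(t)$ is bounded, by properness and i). The sum also shows that $g\tau^2/W$ is integrable over $\{t:W>a\}$. This function is bounded below on that set, so the set has finite measure. Since $\dot x$ is the sum of a bounded function and an integrable one, $W(x(t))$ is uniformly continuous. Therefore $\limsup_{t\to\infty}W\le a$, and $\nr x\le\eta$ eventually. \qed

\subsection{Proof of Lemma \ref{lem:zeros}}
We argue by induction on $N$, for all $\gamma>0$ at once. The case $N=1$ is clear. Let $f$ denote the sum. The derivative of $(1+t_Ns)^\gamma f(s)$ is
$$\gamma(1+t_Ns)^{\gamma-1}\sum_{j<N}a_j(t_N-t_j)(1+t_js)^{-\gamma-1}.$$
By Rolle's theorem it has $N-1$ distinct zeros, so it vanishes identically by the induction hypothesis. Thus $(1+t_Ns)^\gamma f(s)$ is constant, and the constant is zero. \qed

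\begin{thebibliography}{99}
\bibitem{Chitour} Y.~Chitour, Stabilisation of the complex double integrator by means of a saturated linear feedback, arXiv:2104.06302, 2021.
\bibitem{FP} R.~Freeman and L.~Praly, Integrator backstepping for bounded controls and control rates, \emph{IEEE Trans. Automat. Control} 43, 1998.
\bibitem{Fuller} A.~T.~Fuller, In-the-large stability of relay and saturating control systems with linear controllers, \emph{Int. J. Control} 10, 1969.
\bibitem{KS} S.~Karlin and W.~J.~Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.
\bibitem{Khalil} H.~K.~Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.
\bibitem{LCC1} J.~Laporte, A.~Chaillet and Y.~Chitour, Global stabilization of classes of linear control systems with bounds on the feedback and its successive derivatives, \emph{Systems Control Lett.}, 2017; arXiv:1507.00184.
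\bibitem{LCC2} J.~Laporte, A.~Chaillet and Y.~Chitour, Global stabilization of linear systems with bounds on the feedback and its successive derivatives, \emph{SIAM J. Control Optim.}, 2017; arXiv:1604.03003.
\bibitem{Sontag} E.~D.~Sontag, Comments on integral variants of ISS, \emph{Systems Control Lett.} 34, 1998.
\bibitem{SSY} H.~J.~Sussmann, E.~D.~Sontag and Y.~Yang, A general result on the stabilization of linear systems using bounded controls, \emph{IEEE Trans. Automat. Control} 39, 1994.
\bibitem{SY} H.~J.~Sussmann and Y.~Yang, On the stabilizability of multiple integrators by means of bounded feedback controls, \emph{Proc. 30th IEEE Conf. Decision and Control}, 1991.
\bibitem{Teel} A.~R.~Teel, Global stabilization and restricted tracking for multiple integrators with bounded controls, \emph{Systems Control Lett.} 18, 1992.
\bibitem{TB} F.~Tyan and D.~S.~Bernstein, Global stabilization of systems containing a double integrator using a saturated linear controller, \emph{Int. J. Robust Nonlinear Control} 9, 1999.
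\bibitem{ZD} B.~Zhou and G.-R.~Duan, Global stabilisation of multiple integrators via saturated controls, \emph{IET Control Theory Appl.} 1, 2007.
\end{thebibliography}
\end{document}
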